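# Sharp Thresholds for Multi-Object Detection in Sensor Networks with Power-Law Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how weak a collection of objects can be before a planar sensor network (SNET) can no longer identify the sensors near them under a false discovery rate (FDR) constraint. The setting is the non-ideal sensing model of Ermis and Saligrama. Each of $m$ sensors on a grid reads, in unit Gaussian noise, the superposition of $k$ signals that decay as $(1+r)^{-\alpha}$. For $\alpha=1$ we prove a phase transition at the constant amplitude $\sqrt{2/\pi}$. Above it, one procedure finds nearly all sensors within a large constant distance of the objects, whatever the size of the network and the number and arrangement of the objects. Below it, no procedure can locate scattered objects on a scale finer than their spacing. For $\alpha<1$ every fixed amplitude suffices, and for $\alpha>1$ the critical amplitude is an explicit multiple of $\sqrt{\log(m/k)}$. For scattered objects we then find the first-order trade-off between amplitude and the number of broadcasts, over all interactive protocols. Our procedures control the FDR in finite samples under arbitrary interference between objects. The main tool is a transformation by which a power-law network exactly simulates a finite-range network.

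## 1 Introduction

Collaboration among the nodes of a sensor network (SNET) costs energy, so a designer needs to know what it buys. For a single global hypothesis this has been studied at length, including for attenuated signals and censoring sensors [11, 19, 20]. Much less is known when there are many objects and each is strongly visible to only a few sensors.

Ermis and Saligrama [7, 8] posed this local problem as follows: identify the sensors within distance $d_0$ of an object, with as few misses as possible, subject to bounds on the false discovery rate (FDR) and on the number of broadcasts. For signals of finite range they gave a distributed form of the Benjamini–Hochberg (BH) procedure [4]. They treated superposed power-law signals as a perturbation, assuming that the null distribution $F_0$ of each $p$ value satisfies $|F_0(x)-x|\le\epsilon x$. For one-sided Gaussian $p$ values, any positive interference violates this condition. Later work on FDR control in networks [12, 13, 16, 18] also starts from local $p$ values. It does not determine what the network could detect by combining its raw readings.

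The closest statistical results are of three kinds. For independent Gaussian observations, $k$ signals among $m$ require amplitude about $\sqrt{2\log(m/k)}$ [1, 15]. For overlapping signals, Ke, Jin and Fan [10] obtain phase diagrams for randomly placed signals of size $\sqrt{\log m}$ by linear filtering, and Proksch, Werner and Munk [14] control the familywise error asymptotically using nonnegative, compactly supported probe functions. Finally, Arias-Castro et al. [2] find a constant threshold for detecting one path in a binary tree. That is the nearest precedent for our critical case, but it involves neither multiple objects nor interference.

In this paper we find the detection threshold of the power-law model for every decay exponent $\alpha$. The critical case is $\alpha=1$, the amplitude law of spherical spreading. The sensors within distance $\rho$ of an isolated object of amplitude $\theta$ then supply about $\pi\theta^2\log\rho$ nats of evidence, while specifying one site in that disc takes $2\log\rho$ nats. These balance at $\theta^2=2/\pi$, on every scale at once. We prove that this is the true threshold, and that no arrangement of other objects, however numerous or strong, raises it. Thus *collaboration allows objects of constant amplitude to be found in an arbitrarily large network exactly when $\alpha\le1$.* We also show that this gain is unavailable when the number of broadcasts is proportional to the number of significant sensors, which is the budget of [7].

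Section 2 gives the model and the two main theorems. Section 3 develops the transformation to finite range and the resulting detection procedure. Section 4 gives protocols for a limited number of broadcasts. The impossibility proofs are in the Appendix.

## 2 Setup

Objects may occupy any sites of $\mathcal D=\{1,\dots,n\}^2$. There is a sensor at each site of the concentric square $\mathcal S=\{1-n,\dots,2n\}^2$, so that $m=9n^2$. Distances are Euclidean, and $\|\cdot\|$ is the $\ell^2$ norm. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Constants $C,c>0$ depend only on the parameters held fixed in the statement being proved.

A *protocol* has finitely many time slots and may use shared randomness. In each slot one sensor, selected on the basis of the transcript so far, either broadcasts or stays silent, depending on that transcript and its own reading. A message may contain the exact reading. Silence is free and is observed by all. The set of declared sensors is a function of the final transcript. The protocol has *budget* $B$ if it never makes more than $B$ broadcasts. A *procedure* is any randomized rule with access to all readings.

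### 2.1 Mathematical Modeling

Let $K(r)=(1+r)^{-\alpha}$ with $\alpha>0$ known, and write $K(x)=K(|x|)$. The energy $\|K\|^2=\sum_{x\in\mathbb Z^2}K(x)^2$ is finite exactly when $\alpha>1$. A *configuration* is a function $\mu:\mathcal D\to[0,\infty)$, and its support $X$ is the set of objects. Sensor $s$ reads

$$Y_s=(K*\mu)(s)+Z_s=\sum_{t\in X}\mu_tK(s-t)+Z_s,$$

where the $Z_s$ are independent $N(0,1)$. For $0\le d_0\le n$, the *significant* sensors are

$$\mathcal S_1=\{s:\operatorname{dist}(s,X)\le d_0\},\qquad m_1=|\mathcal S_1|.$$

All other sensors are null. Put $\lambda=m/k$ and $L=\sqrt\lambda$, so that $L$ is the order of the spacing of $k$ evenly placed objects.

**Arbitrary configurations:** $\mathcal M(k,\theta)$ consists of all configurations with $k\ge1$ objects, each of amplitude at least $\theta$. There is no separation condition and no upper bound on amplitudes.

**Scattered configurations:** Fix a constant $A\ge20$. The subclass $\mathcal M_{\rm sc}(k,\theta)$ also requires amplitudes at most $A\theta$ and pairwise distances at least $L/A$.

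### 2.2 Formulation and Objective

Let $R$ be the number of declared sensors, $V$ the number of those that are null, and $T$ the number of significant sensors not declared. The FDR is $E[V/R]$, with $0/0=0$, and the *miss rate* is $E[T]/m_1$. Fix $\gamma\in(0,1)$. A procedure is *valid* if its FDR is at most $\gamma$ for every configuration, including those outside the classes above.

A sequence of procedures *succeeds* on a class if its largest miss rate over the class tends to zero. Detection is *impossible* on a class if, for every sequence of valid procedures, this largest miss rate is at least $1-\gamma-o(1)$. The value $1-\gamma$ is attained without data, by declaring all sensors with probability $\gamma$.

**Theorem 2.1** *Fix $\alpha>0$ and $\epsilon\in(0,1)$. There is a valid procedure, depending only on $n,d_0,\alpha,\gamma,\epsilon$, for which the following hold.*

**a)** *Let $\alpha=1$ and $\theta_*=\sqrt{2/\pi}$. If $\theta\ge(1+\epsilon)\theta_*$, the procedure succeeds on $\mathcal M(k,\theta)$ as $d_0\to\infty$, uniformly in $n$ and $k$. If $\theta\le(1-\epsilon)\theta_*$, $\lambda\to\infty$ and $d_0=o(L)$, detection is impossible even on $\mathcal M_{\rm sc}(k,\theta)$.*

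**b)** *Let $\alpha>1$, $\lambda\to\infty$, $d_0\le\lambda^{o(1)}$ and $\theta_*=\sqrt{2\log\lambda}/\|K\|$. If $\theta\ge(1+\epsilon)\theta_*$, the procedure succeeds on $\mathcal M(k,\theta)$. If $\theta\le(1-\epsilon)\theta_*$, detection is impossible even on $\mathcal M_{\rm sc}(k,\theta)$.*

**c)** *Let $\alpha<1$. If $\theta\ge\epsilon$, the procedure succeeds on $\mathcal M(k,\theta)$ as $d_0\to\infty$, uniformly in $n$ and $k$.*

The second theorem adds the communication constraint. We set $1/\|K\|^2=0$ for $\alpha\le1$.

**Theorem 2.2** *Fix $\alpha>0$, $b\in(0,1)$ and $\tau>0$. Let $\lambda\to\infty$ and $d_0\to\infty$ with $d_0=\lambda^{o(1)}$, and consider protocols with budget $k\lambda^b$. Define*

$$\tau_*=\begin{cases}\max\{1-b,\ 1/\|K\|^2\},&b<\alpha,\\ 0,&b\ge\alpha.\end{cases}$$

**a)** *If $\tau>\tau_*$ and $\theta^2=2\tau\log\lambda$, some valid protocol succeeds on $\mathcal M_{\rm sc}(k,\theta)$.*

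**b)** *If $\tau<\tau_*$ and $\theta^2\le2\tau\log\lambda$, detection by such protocols is impossible on $\mathcal M_{\rm sc}(k,\theta)$.*

In this regime $m_1=k\lambda^{o(1)}$. A budget of $O(m_1)$ therefore requires $\theta^2\ge(2-o(1))\log\lambda$ for every $\alpha$, as if each object were visible to only one sensor. Objects of bounded amplitude require at least $k\lambda^{\min(\alpha,1)-o(1)}$ broadcasts. For $\alpha<1$, the threshold $\tau_*$ jumps from $1-\alpha$ to $0$ at $b=\alpha$.

**Remark:** The results concern objects on grid sites, surrounded by a margin of sensors. Nothing is claimed exactly at $\theta_*$ or $\tau_*$. The protocols of Theorem 2.2 are tuned using $k$ and $\tau$. They are valid for all configurations, but their power is proved only for scattered ones.

## 3 FDR Control and Range Transformation

This section proves the positive parts of Theorem 2.1. Here and in Section 4, a procedure declares nothing if the parameters are too small for its construction to make sense.

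**BH procedure on scores:** Given scores $e_s\ge0$, apply the BH procedure to the numbers $1/(me_s)$. That is, let $R$ be the largest $j$ such that at least $j$ scores are at least $1/(\gamma j)$, with $R=0$ if there is no such $j$. Declare the sensors with $e_s\ge1/(\gamma R)$. By maximality there are exactly $R$ of them. This is the e-BH procedure of Wang and Ramdas [21], and part a) below is their result.

**Lemma 3.1** *Under any dependence between the scores:*

**a)** *If $\sum_{s\notin\mathcal S_1}Ee_s\le1$, the FDR is at most $\gamma$.*

**b)** *The miss rate is at most $\frac2{m_1}\sum_{s\in\mathcal S_1}\Pr\{m_1e_s<2/\gamma\}$.*

Proof: a) Each declared sensor has $1/R\le\gamma e_s$, so $V/R\le\gamma\sum_{s\notin\mathcal S_1}e_s$.

b) Let $\zeta$ be the fraction of significant sensors with $m_1e_s<2/\gamma$. If $\zeta\le1/2$, then $R\ge m_1/2$ and all the other significant sensors are declared. Hence $T/m_1\le2\zeta$ in every case. ∎

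We turn $p$ values into scores with the function

$$f(p)=\frac{2}{p\,(2+\log(1/p))^2}.$$

It decreases on $(0,1]$, has integral one, and satisfies $f(p)=p^{-1+o(1)}$ as $p\to0$.

### 3.1 Transformation to a Finite-Range Network

For $\rho>0$ define

$$K_\rho(x)=\frac12\int_0^\rho(u-|x|)_+^2\,|K'''(u)|\,du.$$

This kernel is nonnegative, positive at $0$, and zero for $|x|\ge\rho$. Integration by parts shows that $K_\rho\uparrow K$ as $\rho\to\infty$. Such decompositions of radial functions are classical [3, 9]. We use Askey's theorem [3] that $(1-|x|)_+^2$ is positive definite on $\mathbb R^2$. It implies that both $K_\rho$ and $K-K_\rho$ are positive definite.

**Theorem 3.2** *For every $\rho\le n$ there is a randomized linear transformation, not depending on $\mu$, that maps $Y$ to a vector $Y^\rho$ with law $N(K_\rho*\mu,I)$.*

Proof: Let $\mu$ be any real function on $\mathcal D$. By Herglotz's theorem, $(K-K_\rho)(x)=\int e^{i\xi\cdot x}\,d\sigma(\xi)$ on $\mathbb Z^2$ for some finite positive measure $\sigma$. The trigonometric polynomial $\hat K_\rho$ is nonnegative. Therefore

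$$\langle(K-K_\rho)*\mu,\ K_\rho*\mu\rangle=\int\hat K_\rho\,|\hat\mu|^2\,d\sigma\ge0.$$

Since $K_\rho*\mu$ is supported in $\mathcal S$, the Cauchy–Schwarz inequality gives

$$\|K_\rho*\mu\|^2\le\langle K*\mu,K_\rho*\mu\rangle\le\|(K*\mu)|_{\mathcal S}\|\,\|K_\rho*\mu\|.$$

Thus $(K*\mu)|_{\mathcal S}\mapsto K_\rho*\mu$ is a well-defined linear contraction on a subspace of $\mathbb R^{\mathcal S}$. Extend it by zero on the orthogonal complement to a matrix $M$. With $W$ an independent standard normal vector, take $Y^\rho=MY+(I-MM^\top)^{1/2}W$. ∎

For $\rho\le2n$ and $x\in\mathcal D$, apply a matched filter to the simulated network:

$$U_\rho(x)=\frac{\langle K_{\rho/2}(\cdot-x),\,Y^{\rho/2}\rangle}{g_\rho},\qquad g_\rho=\|K_{\rho/2}\|.$$

This statistic is Gaussian with variance one. For every configuration, its mean $u_\rho(x)$ satisfies

$$u_\rho(x)\ge g_\rho\mu_x,\qquad u_\rho(x)=0\ \text{ if }\operatorname{dist}(x,X)\ge\rho.\tag{1}$$

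The next lemma shows that, for $\alpha\ge1$, removing all distant interference costs no energy to first order.

**Lemma 3.3** *As $\rho\to\infty$, we have $g_\rho\to\|K\|$ if $\alpha>1$, $g_\rho^2\sim2\pi\log\rho$ if $\alpha=1$, and $g_\rho^2\ge c\rho^{2-2\alpha}$ if $\alpha<1$.*

Proof: We have $0\le K-K_\rho\le\frac12\int_\rho^\infty u^2|K'''(u)|\,du\le C\rho^{-\alpha}$. For fixed $\eta>0$ and large $\rho$, this gives $K_\rho(x)\ge(1-C\eta^\alpha)K(x)$ on $|x|\le\eta\rho$. The sum $\sum_{|x|\le r}K(x)^2$ tends to $\|K\|^2$ if $\alpha>1$, equals $2\pi\log r+O(1)$ if $\alpha=1$, and has order $r^{2-2\alpha}$ if $\alpha<1$. Taking $\eta$ small proves each claim. ∎

### 3.2 Range Transformed BH Procedure

Fix a small $\delta>0$, to be chosen below, and put $a=\sqrt{1-\delta}$ and $z_\rho=\sqrt{(4+2\delta)\log\rho}$. If $\alpha\le1$, assume $d_0\ge3$ and let $r=d_0/\log d_0$ and $d_1=d_0-r$. If $\alpha>1$, let $r=1$ and $d_1=d_0$, and fix a large constant $\rho_0$.

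1. **Split.** With $W$ a fresh standard normal vector, form $Y'=aY+\sqrt\delta\,W$ and $Y''=\sqrt\delta\,Y-aW$, as in [17]. These are independent observations of the configurations $a\mu$ and $\sqrt\delta\,\mu$. Compute $U'_\rho$ from $Y'$ and $U''_r$ from $Y''$, using independent randomization.

2. **Weight.**
   - If $\alpha\le1$, call $x\in\mathcal D$ a *candidate* if $U'_\rho(x)\ge z_\rho$ at every scale $\rho=2^jr\le2n$, $j\ge0$. Let $\mathcal A$ be the set of sensors within $d_0$ of a candidate. Put $\omega_s=1/|\mathcal A|$ on $\mathcal A$ and $\omega_s=0$ elsewhere.
   - If $\alpha>1$, rank the sensors in decreasing order of $\max\{U'_{\rho_0}(x):x\in\mathcal D,\ |x-s|\le d_0\}$, with $\max\emptyset=-\infty$. Give the sensor of rank $i$ the weight $\omega_s=f(i/m)/m$.

3. **Point.** Let $x(s)$ maximize $U'_r(x)$ over the sites $x\in\mathcal D$ with $|x-s|\le d_1$.

4. **Test.** Put $e_s=\omega_sf\big(\bar\Phi(U''_r(x(s)))\big)$, or $e_s=0$ if step 3 has no admissible site. Apply the BH procedure to these scores.

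**Proposition 3.4** *This procedure is valid.*

Proof: In both cases $\sum_s\omega_s\le1$. Condition on all the statistics $U'_\rho$, which determine the weights and the sites $x(s)$. If $s$ is null, then $\operatorname{dist}(x(s),X)\ge r$. By (1) and independence, $U''_r(x(s))$ is conditionally $N(0,1)$, so $e_s$ has conditional mean at most $\omega_s$. Lemma 3.1 a) applies. ∎

### 3.3 Detection Power

Let $N(\rho)$ be the number of points of $\mathbb Z^2$ within distance $\rho$ of $X$, so that $m_1=N(d_0)$. The following form of Kneser's inequality for parallel sets replaces any separation assumption.

**Lemma 3.5** *If $1<\rho\le\rho'$, then $N(\rho')\le\big(\frac{\rho'+1}{\rho-1}\big)^2N(\rho)$.*

Proof: Let $\operatorname{ar}(\rho)$ be the area of the union of the discs of radius $\rho$ about $X$. The part of this union in the Voronoi cell of $t\in X$ is the intersection of a disc centred at $t$ with a convex set containing $t$. Hence $\operatorname{ar}(\rho)/\rho^2$ is nonincreasing. Also $\operatorname{ar}(\rho-1)\le N(\rho)\le\operatorname{ar}(\rho+1)$. ∎

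**Proof of success in Theorem 2.1 a) and c):** All limits are as $d_0\to\infty$ and are uniform in $n$, $k$, $\mu$ and $s$. By Lemma 3.3 we can choose $\delta$, depending only on $\epsilon$, so that

$$a\theta g_\rho\ge(1+\epsilon/2)z_\rho\quad\text{for all large }\rho.\tag{2}$$

For $\alpha=1$ this uses the identity $2\pi\theta_*^2=4$.

We first bound the size of $\mathcal A$. Candidates within $d_0$ of $X$ contribute at most $N(2d_0)$ sensors. For a site at distance $D>d_0$ from $X$, one of the scales satisfies $\rho\le D<2\rho$. By (1), the site is a candidate with probability at most $\bar\Phi(z_\rho)\le\rho^{-2-\delta}$. Summing over the scales and using Lemma 3.5,

$$E|\mathcal A|\le N(2d_0)+Cd_0^2\sum_{\rho>d_0/2}N(2\rho)\rho^{-2-\delta}\le Cm_1\Big(1+\sum_\rho\rho^{-\delta}\Big)\le Cm_1.\tag{3}$$

Lemma 3.5 also gives $N(d_1)/m_1\to1$. It therefore suffices to consider a sensor $s$ within $d_1$ of an object $t$. By (1) and (2), $t$ fails to be a candidate with probability at most $\sum_\rho\rho^{-\epsilon^2/2}=o(1)$. So $\omega_s=1/|\mathcal A|$ with probability $1-o(1)$.

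Next, $U'_r(t)\ge(1+\epsilon/4)z_r$ with probability $1-o(1)$. The probability that $U'_r(x)-au_r(x)>z_r$ for some $x$ within $d_1$ of $s$ is at most $Cd_0^2r^{-2-\delta}=o(1)$. Outside these two exceptional events,

$$au_r(x(s))\ge U'_r(x(s))-z_r\ge U'_r(t)-z_r\ge\epsilon z_r/4.$$

Given the primed statistics, $U''_r(x(s))$ has mean $\sqrt\delta\,u_r(x(s))$ and variance one. It therefore tends to infinity in probability. Together with (3), this shows that $m_1e_s\to\infty$ in probability. Lemma 3.1 b) completes the proof. ∎

**Proof of success in Theorem 2.1 b):** Choose $\delta$ and $\rho_0$ so that $a(1+\epsilon)g_{\rho_0}\ge(1+\epsilon/2)\|K\|$. Let $s$ be within $d_0$ of an object $t$. Then $U'_{\rho_0}(t)\ge\sqrt{2\log\lambda}$ with probability $1-o(1)$. By (1), the expected number of sites reaching this level is at most $Ck+m/\lambda=O(k)$. Hence, with probability $1-o(1)$, the rank of $s$ is at most $k(1+d_0)^2\log\lambda=k\lambda^{o(1)}$. In that case $\omega_s\ge\lambda^{-o(1)}/k$.

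Step 3 compares $\lambda^{o(1)}$ sites, so with probability $1-o(1)$ all their noise terms are $o(\sqrt{\log\lambda})$. Then

$$u_1(x(s))\ge g_1\theta-o(\sqrt{\log\lambda})\ge c\sqrt{\log\lambda}.$$

It follows that $e_s\ge\lambda^{c}/k$ with probability $1-o(1)$. Since $m_1\ge k$, Lemma 3.1 b) applies. ∎

## 4 Distributed Detection with a Broadcast Budget

The transformation of Theorem 3.2 uses every reading. To prove Theorem 2.2 a), we replace it by a filter of bounded size, which is evaluated only on a short list of sites.

### 4.1 Local Control of Interference

For an integer $D\ge1$, let

$$\mathcal L_Dv(y)=v(y)-\tfrac14\sum_ev(y+De),$$

where $e$ runs over the four unit lattice vectors. In the plane,

$$\Delta K(y)=\alpha(\alpha-1/|y|)(1+|y|)^{-\alpha-2},$$

so $K$ is subharmonic far from the origin. For $|y|\ge2D$, Taylor's formula gives $\mathcal L_DK(y)=-\frac14D^2\Delta K(y)+O(D^4|y|^{-\alpha-4})$. Hence there is a constant $C_\alpha\ge2$ such that

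$$-CD^2|y|^{-\alpha-2}\le\mathcal L_DK(y)\le0\qquad\text{for }|y|\ge C_\alpha D.\tag{4}$$

The sign in (4) means that distant objects cannot raise the false alarm probability, whatever their amplitudes. For scattered configurations their effect is also small, since packing gives, at every point $y$,

$$\sum_{t:\,|t-y|\ge L/(3A)}\mu_t|t-y|^{-\alpha-2}\le C\theta L^{-\alpha-2}.\tag{5}$$

At most one object is omitted from this sum.

**Lemma 4.1** *For every $g<\|K\|$ there are a constant $r_0$ and a linear statistic $F(x)$ of variance one, using only sensors within $r_0$ of $x$, with the following properties. For every configuration, $EF(x)\le0$ if $\operatorname{dist}(x,X)\ge r_0$. On $\mathcal M_{\rm sc}(k,\theta)$, we have $EF(t)\ge(g-o(1))\theta$ at every object $t$ as $\lambda\to\infty$.*

Proof: For integers $r_1$, $J$ and $D>2r_1$, consider

$$\frac1J\sum_{j=1}^J\sum_{|y|\le r_1}K(y)\,\mathcal L_{jD}Y(x+y).$$

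Put $\mathcal E=\sum_{|y|\le r_1}K(y)^2$. The $4J+1$ discs involved are disjoint, so the variance is $(1+\frac1{4J})\mathcal E$. The contribution of a unit object at $x$ tends to $\mathcal E$ as $D\to\infty$. Choose $r_1$, $J$ and then $D$ so large that this contribution exceeds $g$ after normalizing the variance to one. With $r_0=r_1+C_\alpha JD$, the two properties follow from (4) and (5). ∎

**Confirmation stage:** Since $\tau>1/\|K\|^2$, we can fix $g<\|K\|$ with $\tau g^2>1$. Suppose a search has produced a list $\mathcal X\subset\mathcal D$. All sensors within $r_0$ of $\mathcal X$ broadcast their readings. Let $N_0$ be the number of lattice points within $d_0$ of the origin. Apply the BH procedure to

$$e_s=\frac1{mN_0}\sum_{x\in\mathcal X,\ |x-s|\le d_0-r_0}f\big(\bar\Phi(F(x))\big).$$

If the budget runs out at any stage, the protocol stops and sets all scores to zero.

Replacing $\mathcal X$ by $\mathcal D$ can only increase $e_s$. Lemma 4.1 therefore gives $Ee_s\le1/m$ for every null $s$. The protocol is thus valid however the list is chosen.

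For a scattered configuration and large $\lambda$, we have $m_1=kN_0$. All but a vanishing fraction of the significant sensors lie within $d_0-r_0$ of an object $t$. With probability $1-o(1)$ we have $f(\bar\Phi(F(t)))\ge\lambda^{1+c}$. If also $t\in\mathcal X$ and the budget is respected, such a sensor has $m_1e_s\ge\lambda^c$. By Lemma 3.1 b) and Markov's inequality, it remains to construct a search with the following property, uniformly on $\mathcal M_{\rm sc}(k,\theta)$:

> (S) Each object is listed with probability $1-o(1)$. The expected list size and the expected number of search broadcasts are both $o(k\lambda^b)$.

### 4.2 Search Protocols

**Lemma 4.2** *If $\tau>1-b$, there is a search satisfying (S).*

Proof: Fix $\tau'\in(1-b,\tau)$, and put $L_0=\lfloor L/\log\lambda\rfloor$ and $w=\lceil\log\lambda\rceil$. Cover $\mathcal D$ by a mesh of squares of side $L_0$. The sensors in the block of side $2w+1$ centred at each mesh node broadcast. This costs $k\lambda^{o(1)}$ messages. Let $\hat Y_s$ be the bilinear interpolation of the block averages. Each $s\in\mathcal D$ with

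$$Y_s-\hat Y_s\ge\sqrt{2\tau'\log\lambda}$$

then broadcasts and is listed.

The value $\hat Y_s$ is a convex combination of readings within $3L_0$ of $s$. Its weights are at most $w^{-2}$, and it reproduces affine functions. Thus $Y_s-\hat Y_s$ has variance $1+o(1)$. An object $t$ within $L/(3A)$ of $s$ contributes $\mu_t(K(s-t)-o(1))$ to the mean, because the weights are uniformly small and $K$ vanishes at infinity. By Taylor's formula and (5), all other objects together contribute $O(\theta L_0^2L^{-\alpha-2})=o(\theta)$.

Hence each object is listed with probability $1-o(1)$. A site farther than $w$ from $X$ has mean $o(\theta)$ and is listed with probability at most $\lambda^{-\tau'+o(1)}$. The expected list size is at most $k\lambda^{o(1)}+k\lambda^{1-\tau'+o(1)}=o(k\lambda^b)$. ∎

The second search proceeds from coarse scales to fine ones, in the spirit of adaptive field sampling [22].

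**Lemma 4.3** *If $\alpha\le b$, there is a search satisfying (S) for every $\tau>0$.*

Proof: Put $J=\lceil\log_2\lambda\rceil$. Use nested partitions of $\mathbb Z^2$ into squares of side $\rho=2^jJ$, for all $j$ with $L^{\alpha/2}\le\rho\le L/\log\log\lambda$. Test all the largest squares that meet $\mathcal D$. Whenever a square passes, test those of its four children that meet $\mathcal D$. List the sites of $\mathcal D$ in the smallest squares that pass.

To test a square of side $\rho=2^jJ$, choose $\nu_\rho=\lceil\rho^{2\alpha}/\sqrt{\log\lambda}\rceil$ of its sites with first coordinate congruent to $j$ modulo $J$. There are enough such sites because $\alpha<1$. Compute the average of $\mathcal L_{6\rho}Y$ over them. This takes $5\nu_\rho$ broadcasts and has variance $5/(4\nu_\rho)$. The square passes if the average is at least $c_0\theta\rho^{-\alpha}$, where $c_0=(2^{-\alpha}-4^{-\alpha})/3$. Different levels use disjoint sensors and so are independent.

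An object inside the square contributes at least $\theta((2\rho)^{-\alpha}-(4\rho)^{-\alpha})=3c_0\theta\rho^{-\alpha}$ to the mean. By (4) and (5), the other objects contribute $o(\theta\rho^{-\alpha})$. If no object lies within $6C_\alpha\rho$ of the square, the mean is at most zero. In these two cases the test errs with probability at most $\epsilon_0=\exp(-c\sqrt{\log\lambda})$. In particular, each object is listed with probability at least $1-J\epsilon_0=1-o(1)$.

The top level has $O(k(\log\log\lambda)^2)$ squares. At any level, only $O(k)$ squares lie within $6C_\alpha\rho$ of an object. If $G$ squares are tested in expectation at one level, then at most $Ck+4\epsilon_0G$ are tested in expectation at the next. The top-level bound therefore holds at all levels. Since $\sum_\rho\nu_\rho\le C\lambda^\alpha/\sqrt{\log\lambda}$, the expected cost is $o(k\lambda^\alpha)$. Each smallest square has at most $4\lambda^{\alpha/2}$ sites, so the expected list size is also $o(k\lambda^\alpha)$. ∎

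Whenever $\tau>\tau_*$, one of these two lemmas applies. This proves Theorem 2.2 a).

## 5 Appendix

**A random configuration:** Let $\ell=\lfloor L/20\rfloor$. Since $3\ell\lceil\sqrt k\rceil\le n$, the region $\mathcal D$ contains $k$ disjoint blocks of side $3\ell$. Let $Q_i$ be the central square of side $\ell$ in block $i$. Place objects of amplitude $\theta$ at independent uniform sites $x_i\in Q_i$. For large $\lambda$, this configuration belongs to $\mathcal M_{\rm sc}(k,\theta)$. Every impossibility statement has $\ell\to\infty$ and $d_0=o(\ell)$. The disc of radius $d_0$ about $x_i$ thus lies in block $i$, and $m_1$ is not random.

**Lemma 5.1** *Let $\mathcal F$ be the information on which the declarations are based. Suppose that all randomized estimators $\hat x_i$ based on $\mathcal F$ satisfy*

$$\frac1k\sum_i\Pr\{|\hat x_i-x_i|\le2d_0\}\le\eta.$$

*Then the sum of the FDR and the miss rate, averaged over the configuration, is at least $1-\sqrt\eta$.*

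Proof: Let $\pi_s=\Pr\{s\in\mathcal S_1\mid\mathcal F\}$. Draw $(\hat x_i)$ from the posterior, conditionally independently of $(x_i)$, and let $\hat{\mathcal S}_1$ be its significant set. Then

$$E\sum_s\pi_s^2=E|\mathcal S_1\cap\hat{\mathcal S}_1|\le\eta m_1.$$

With $S=R-V$ and $0/0=0$, we have $V/R+T/m_1\ge1-S/\sqrt{Rm_1}$. By Cauchy–Schwarz, $E[S\mid\mathcal F]\le(R\sum_s\pi_s^2)^{1/2}$. Jensen's inequality finishes the proof. ∎

It therefore suffices to verify the hypothesis of Lemma 5.1 with $\eta=o(1)$.

**A reference law:** Fix $i$ and condition on the other objects. Let $P_x$ be the law of the readings when $x_i=x$. Let $P_0$ be their law when the signal of object $i$ is replaced by $\theta K(\ell+|s-\bar x|)$, where $\bar x$ is the centre of $Q_i$. Write $h_x$ for the mean under $P_x$ minus the mean under $P_0$. Since $|s-x|\le\ell+|s-\bar x|\le2\ell+|s-x|$,

$$0\le h_x(s)\le\bar h(s-x),\qquad \bar h(y)=\theta\min\{K(y),\ 2\alpha\ell(1+|y|)^{-\alpha-1}\}.\tag{6}$$

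Moreover,

$$\sum_{|y|>\ell}\bar h(y)^2\le C\theta^2\ell^{2-2\alpha}.\tag{7}$$

All estimates below are uniform in $i$ and in the positions of the other objects.

**Proof of impossibility in Theorem 2.1:** Let $\pi_Y$ be the posterior law of $x=x_i$. Let $\hat D$ be the disc of radius $2d_0$ about an estimator, and let $D_x$ be the disc of radius $4d_0$ about $x$. If $x\in\hat D$, then $\hat D\subset D_x$. Hence

$$\Pr\{x\in\hat D\}^2\le E\,\pi_Y(\hat D)^2=E[1_{\{x\in\hat D\}}\pi_Y(\hat D)]\le E\,\pi_Y(D_x).$$

With $\Lambda_y=dP_y/dP_0$, we have $\pi_Y(D_x)=\Lambda_{\rm loc}/\bar\Lambda$, where

$$\Lambda_{\rm loc}=\ell^{-2}\sum_{y\in Q_i\cap D_x}\Lambda_y,\qquad\bar\Lambda=\ell^{-2}\sum_{y\in Q_i}\Lambda_y.$$

The denominator is the density of the mixture with respect to $P_0$, so $\Pr\{\bar\Lambda\le u\}\le u$ for every $u>0$. It remains to show that $\Lambda_{\rm loc}\to0$ in $P_x$-probability, uniformly in $x$.

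Under $P_x$, we have $\log\Lambda_y=\langle h_y,Z+h_x\rangle-\|h_y\|^2/2$. Thus, for any vector $v$ and number $u$,

$$E_x\big[\Lambda_y1_{\{\langle v,Z\rangle\le u\}}\big]\le E_x\big[\Lambda_ye^{u-\langle v,Z\rangle}\big]=\exp\big(u+\langle h_x-v,h_y\rangle+\|v\|^2/2\big).\tag{8}$$

*Case $\alpha>1$.* Take $v=h_x$ and $u=(\epsilon/2)\log\lambda$. By (6), $\|v\|^2/2\le(1-\epsilon)\log\lambda$. The event $\langle v,Z\rangle\le u$ therefore has probability $1-o(1)$. By (8), the expectation of $\Lambda_{\rm loc}$ on this event is at most $C(1+d_0)^2\lambda^{-\epsilon/2}=o(1)$.

*Case $\alpha=1$.* We truncate at each scale, as in the theory of Gaussian multiplicative chaos [5]. For each $\rho\in\{1,2,4,\dots\}$ with $\rho\le1+4d_0$, put $v_\rho(s)=h_x(s)1_{\{|s-x|>\rho\}}$. Since $\pi\theta^2\le2-2\epsilon$, equations (6) and (7) give

$$\|v_\rho\|^2/2\le(2-2\epsilon)\log(\ell/\rho)+C.$$

Let $G$ be the event that $\langle v_\rho,Z\rangle\le\epsilon\log(\ell/\rho)$ for all these $\rho$. Then $P_x(G^c)\le\sum_\rho(\rho/\ell)^c=o(1)$.

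If $\rho\le1+|y-x|<2\rho$, the triangle inequality gives $K(s-x)K(s-y)\le(K(s-x)+K(s-y))/\rho$. Summing over $|s-x|\le\rho$ yields $\langle h_x-v_\rho,h_y\rangle\le C$. There are $O(\rho^2)$ such sites $y$. Applying (8) at each scale,

$$E_x[\Lambda_{\rm loc}1_G]\le C\sum_\rho(\rho/\ell)^2(\ell/\rho)^{2-\epsilon}\le C\big((1+d_0)/\ell\big)^\epsilon=o(1).$$

Lemma 5.1 completes the proof in both cases. ∎

**Information in a censored reading:** For a Borel set $\Gamma\subset\mathbb R$, suppose we observe $z$ when $z\in\Gamma$ and only silence otherwise. Let $\kappa(\Gamma,h)$ be the Kullback–Leibler divergence of this observation, with $z\sim N(0,1)$ as the first law and $z\sim N(h,1)$ as the second. Let $q$ and $q'$ be the probabilities of $\Gamma$ under these two laws.

**Lemma 5.2** *Fix $\tau,\eta\in(0,1)$, and let $0\le h\le\sqrt{2\tau\log\lambda}$. Uniformly in $\Gamma$ and $h$,*

$$\kappa(\Gamma,h)\le\lambda^{o(1)}\big(\lambda^{\tau+\eta}q+\lambda^{-\eta^2/8}\big).\tag{9}$$

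*If also $h\le1/\sqrt{\log\lambda}$, then*

$$\kappa(\Gamma,h)\le Ch^2(q\log\lambda+\lambda^{-2}).\tag{10}$$

Proof: Put $v(z)=h(z-h/2)$, $\psi(u)=u-1-\log u$ and $I=\int_\Gamma v^2(1+e^v)\varphi$. Then

$$\kappa=\int_\Gamma\psi(e^v)\varphi+(1-q)\,\psi\Big(\frac{1-q'}{1-q}\Big).$$

The first term is at most $I/2$. Suppose $q+q'\le1/2$. Since $\psi(u)\le(u-1)^2$ for $u\ge1/2$, the second term is at most $2(q-q')^2$. The inequality $|e^v-1|\le|v|(1+e^v)/2$ and Cauchy–Schwarz give $(q-q')^2\le I(q+q')/4$. So $\kappa\le I$ in this case.

If instead $q+q'>1/2$, data processing gives $\kappa\le h^2/2\le h^2(q+q')$. Splitting the integral $I$ at $|z|=5\sqrt{\log\lambda}$, we obtain in both cases

$$\kappa\le Ch^2\big((q+q')\log\lambda+\lambda^{-2}\big).$$

For every $w>0$, splitting $\Gamma$ at $h+w$ gives $q'\le e^{h^2/2+hw}q+e^{-w^2/2}$. Take $w=\frac\eta2\sqrt{\log\lambda}$ for (9), and $w=3\sqrt{\log\lambda}$ for (10). ∎

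**Proof of Theorem 2.2 b):** If $\tau<1/\|K\|^2$, the claim follows from Theorem 2.1 b). We may therefore assume $b<\alpha$ and $\tau<1-b$. Fix $\eta>0$ with

$$b+\tau+2\eta<1,\qquad b+\eta<\min(\alpha,1).$$

Enlarge the transcript so that every sensor that broadcasts also reveals its reading. Call these sensors *speakers*.

*Step 1: a local budget.* Define $\beta_i(s)=\ell^{-2}\sum_{x\in Q_i}\bar h(s-x)^2$. By (6) and (7),

$$\sum_i\beta_i(s)\le\|\bar h\|^2/\ell^2\le\lambda^{-\min(\alpha,1)+o(1)}.\tag{11}$$

Let $\Pi_i$ be the transcript of the protocol halted as soon as one of two things happens: block $i$ contains more than $\lambda^{b+\eta}$ speakers, or the sum of $\beta_i$ over all speakers exceeds $\lambda^{-\eta}$. There are at most $k\lambda^b$ speakers in total. By (11), in every run halting occurs for only $o(k)$ indices $i$. It therefore suffices to bound the success probability of estimators based on $\Pi_i$.

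Fix $i$ and condition on the other objects. Let $q_s$ be the probability under $P_0$ that $s$ speaks in the halted protocol. Allowing for the last speaker, the halting rule gives, for large $\lambda$,

$$\sum_{s\in\text{block }i}q_s\le2\lambda^{b+\eta},\qquad\sum_s\beta_i(s)q_s\le2\lambda^{-\eta}.\tag{12}$$

*Step 2: the divergence splits over sensors.* Each slot constrains only the reading of the sensor that acts in it. The readings are therefore conditionally independent given $\Pi_i$. This is the standard product property of communication protocols, used for example in [6]. Let $\Lambda^{(s)}$ be the likelihood ratio of $Y_s$ between $P_x$ and $P_0$. The divergence between the laws of $\Pi_i$ under $P_0$ and $P_x$ is then

$$\mathrm{KL}_x=-E_0\log\prod_sE_0[\Lambda^{(s)}\mid\Pi_i]=\sum_s-E_0\log E_0[\Lambda^{(s)}\mid\Pi_i].$$

The term for $s$ is the divergence of the transcript when only $Y_s$ is shifted, by $h_x(s)$.

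Given the other readings and the shared randomness, let $\Gamma_s$ be the set of values of $Y_s-E_0Y_s$ for which $s$ ever speaks. Outside $\Gamma_s$, the transcript does not depend on $Y_s$. By data processing, the term for $s$ is at most $E_0\kappa(\Gamma_s,h_x(s))$. The standard normal measure of $\Gamma_s$ has expectation $q_s$. As (9) and (10) are affine in $q$, they bound this term with $q=q_s$.

*Step 3: averaging over the location.* Call $s$ *near* $x$ if $\theta K(s-x)>1/\sqrt{\log\lambda}$. This forces $|s-x|\le(C\log\lambda)^{1/\alpha}$. So the sensors near $x\in Q_i$ lie in block $i$ and number at most $\lambda^{o(1)}$, and each sensor is near at most $\lambda^{o(1)}$ sites. Use (9) for near sensors and (10) for the rest. By (11) and (12),

$$\ell^{-2}\sum_{x\in Q_i}\mathrm{KL}_x\le\lambda^{o(1)}\big(\lambda^{b+\tau+2\eta-1}+\lambda^{-\eta^2/8}\big)+C\lambda^{-\eta}\log\lambda+C\lambda^{-2}\|\bar h\|^2=o(1).$$

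By Pinsker's inequality, the joint law of $(x_i,\Pi_i)$ is within $o(1)$ in total variation of a law under which $x_i$ is uniform and independent of $\Pi_i$. Any estimator based on $\Pi_i$ therefore lies within $2d_0$ of $x_i$ with probability at most $C(1+d_0)^2/\ell^2+o(1)=o(1)$. Lemma 5.1 completes the proof. ∎
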